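# Selection Rules of Error-Stable Algorithms for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Viscosity algorithms built on a solution mapping of an equilibrium problem converge strongly to the equilibrium that solves a prescribed variational inequality. We prove a converse in a real Hilbert space. Call a deterministic algorithm *stable* if the points at which it evaluates the mapping converge strongly to a fixed point, and summable evaluation errors do not change the limit. First, we show that if an algorithm is stable for all demiclosed strongly quasi-nonexpansive mappings, then its limit depends only on the solution set. Next, we characterize the resulting selection rules by three necessary and sufficient conditions. Each such rule solves a variational inequality with respect to a field of convex cones. Finally, we show that those rules which are Mosco continuous are exactly the solution maps of an explicit class of strictly pseudomonotone variational inequalities. The hybrid steepest descent method, projected onto a ball containing the selected point, computes all of these continuous rules.

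**Keywords** Equilibrium problems · Solution mapping · Selection rule · Viscosity method · Summable errors · Strict pseudomonotonicity

**Mathematics Subject Classification (2010)** 47J25 · 47J20 · 47H09 · 65K10 · 90C33

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $B(x,r)$ is a closed ball. Let $C\subset\mathcal H$ be nonempty, closed and convex. Let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal and be convex and lower semicontinuous in its second variable. The equilibrium problem [5] reads:

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0,\quad \forall y\in C.$$

We write $\mathrm{Sol}(C,f)$ for its set of solutions.

Under pseudomonotonicity and a Lipschitz-type condition, this set is the fixed point set of a quasi-nonexpansive mapping defined by two strongly convex programs [2, 13]. Anh [1] constructed a strongly quasi-nonexpansive solution mapping and combined it with a viscosity step. The limit of his algorithm solves a strongly monotone Lipschitz variational inequality over $\mathrm{Sol}(C,f)$, a feature emphasized in [1, Remark 3.4].

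Limits of the same kind occur for the methods of Halpern [9], Moudafi [12] and Maingé [10], and for the hybrid steepest descent method [20]. Anchored methods are also known to tolerate summable errors, see for instance [19]. The assumptions on the upper-level operator have been relaxed in Euclidean spaces [7], and for paramonotone operators under further conditions [20]. In all these works a selection criterion is given and an algorithm is designed for it. We ask the opposite question. *Which solutions can an algorithm select at all, and must the selected point solve a variational inequality?*

We answer this question for stable algorithms. These are deterministic algorithms, with arbitrary memory and update rules, whose evaluation points converge strongly to a solution that is unaffected by summable errors.

*First*, suppose that an algorithm is stable for all demiclosed strongly quasi-nonexpansive mappings. Then its limit is a function $\sigma$ of the solution set alone. The rule $\sigma$ is independent of irrelevant alternatives, local, and continuous along decreasing sequences of sets (Theorem 3.2). Stability on convex minimization problems already forces these conclusions for those problems.

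*Second*, every rule with these three properties is computed by a stable algorithm (Theorem 3.3). It also solves a variational inequality with respect to a field of convex cones (Theorem 2.3).

*Third*, such a rule is Mosco continuous if and only if it is the solution map of a variational inequality whose operator satisfies conditions $(G_1)$–$(G_4)$ below (Theorem 2.4). These conditions require neither monotonicity nor Lipschitz continuity. Under them, the hybrid steepest descent method converges strongly, provided that it is projected onto a ball containing the selected point (Theorem 3.5). Thus, given such a ball, no stable algorithm computes a continuous rule that this classical method cannot compute.

We know of no earlier converse of this type. Independence of irrelevant alternatives is Nash's axiom [14], and its connections with revealed and nontransitive preferences are studied in [16, 17]. Here it is derived from stability instead of being assumed. The necessity proofs use the resisting oracle idea [15]. Algorithm 1 combines accumulated half-spaces, as in [3, 18], with trust regions and expanding truncations [8]. Continuity of solutions of monotone variational inequalities with respect to the set goes back to Mosco [11].

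Section 2 treats solution mappings and the structure of selection rules. Section 3 contains the results on algorithms. Section 4 applies the characterization to some concrete rules.

## 2 Solution Mappings and Selection Rules

Let $\mathcal K$ be the family of nonempty closed convex subsets of $\mathcal H$. For $K\in\mathcal K$, let $\Pi_K$ be the metric projection and $d_K$ the distance function. We write $t_+=\max\{t,0\}$. Standard facts of convex analysis can be found in [4].

Denote by $\mathcal T$ the class of mappings $T:\mathcal H\to\mathcal H$ with $\mathrm{Fix}(T)\ne\emptyset$ which are:

- *strongly quasi-nonexpansive*, that is, for some $\eta>0$,
$$\|Tx-z\|^2\le\|x-z\|^2-\eta\|x-Tx\|^2,\quad\forall x\in\mathcal H,\ z\in \mathrm{Fix}(T);$$
- *demiclosed*, that is, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in\mathrm{Fix}(T)$.

For such mappings $\mathrm{Fix}(T)\in\mathcal K$. We consider equilibrium problems under the following assumptions.

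$(R_1)$ $\mathrm{Sol}(C,f)\neq\emptyset$, and $f(y,x^*)\le0$ for all $y\in C$ and $x^*\in\mathrm{Sol}(C,f)$.

$(R_2)$ Each $f(\cdot,y)$, $y\in C$, is weakly sequentially upper semicontinuous, and there are $c_1,c_2>0$ such that
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in\mathcal H.$$

$(R_3)$ The parameters $\xi,\gamma>0$ and $\nu\in(0,1)$ satisfy $2\gamma+2\xi c_1<1$ and $2\xi c_2<1$.

Put
$$Sx=\arg\min\Big\{\xi f(x,y)+\tfrac12\|y-x\|^2:y\in C\Big\}.$$
Choose $w_x\in\partial f(x,\cdot)(Sx)$ such that $x-\xi w_x-Sx$ is normal to $C$ at $Sx$. The solution mapping of [1] is
$$Tx=\arg\min\Big\{\nu\xi f(Sx,y)+\tfrac12\|y-x\|^2:\ \langle x-\xi w_x-Sx,\,y-Sx\rangle\le\gamma\|x-Sx\|^2\Big\}.\tag{2.1}$$

**Lemma 2.1** *Under $(R_1)$–$(R_3)$, the mapping (2.1) belongs to $\mathcal T$ and $\mathrm{Fix}(T)=\mathrm{Sol}(C,f)$.*

*Proof* By [1, Lemma 2.1], for all $x\in\mathcal H$ and $t\in C$,
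$$\begin{aligned}\|Tx-t\|^2\le{}&\|x-t\|^2-(1-\nu)\|x-Tx\|^2-\nu(1-2\gamma-2\xi c_1)\|x-Sx\|^2\\&-\nu(1-2\xi c_2)\|Tx-Sx\|^2+2\nu\xi f(Sx,t).\end{aligned}$$
If $t$ is a solution, the last term is nonpositive. This gives the strong quasi-nonexpansiveness inequality at $t$, and in particular $Tt=t$.

Let $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$. Taking a solution for $t$ yields $x_n-Sx_n\to0$, so $Sx_n\rightharpoonup x\in C$. An arbitrary $t\in C$ yields $\liminf f(Sx_n,t)\ge0$. By $(R_2)$, $x$ is a solution. Constant sequences show that every fixed point is a solution. □

Let $\Psi$ be the set of Lipschitz convex functions $\psi:\mathcal H\to[0,\infty)$ which have a zero. Put
$$P_\psi x=\arg\min\Big\{\psi(y)+\tfrac12\|y-x\|^2:y\in\mathcal H\Big\},\qquad \mathcal T_0=\{P_\psi:\psi\in\Psi\}.$$
The problem with $C=\mathcal H$ and $f(x,y)=(\psi(y)-\psi(x))/(\nu\xi)$ satisfies $(R_1)$ and $(R_2)$ for any $c_1,c_2>0$. Its solution mapping is $P_\psi$, with fixed point set $\psi^{-1}(0)$.

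Adding two subgradient inequalities gives
$$\|P_\psi x-P_\phi x\|^2\le(\phi-\psi)(P_\psi x)-(\phi-\psi)(P_\phi x).\tag{2.2}$$
Hence $\|P_\psi x-P_\phi x\|\le\tau$ if $\phi-\psi$ is $\tau$-Lipschitz or takes its values in an interval of length $\tau^2$.

A *selection rule* is a map $\sigma:\mathcal K\to\mathcal H$ with $\sigma(K)\in K$. We call it *admissible* if the following conditions hold for sets in $\mathcal K$.

$(A_1)$ If $\sigma(K)\in L\subset K$, then $\sigma(L)=\sigma(K)$.

$(A_2)$ If $B$ is a closed ball meeting $K$ and $\sigma(K\cap B)\in\operatorname{int}B$, then $\sigma(K)=\sigma(K\cap B)$.

$(A_3)$ If $K_1\supset K_2\supset\cdots$ and $K=\bigcap_nK_n\ne\emptyset$, then $\sigma(K_n)\to\sigma(K)$.

On a separable closed subspace with orthonormal basis $\{h_i\}_{i\ge1}$ we use the norm
$$|v|_w=\sum_i2^{-i}|\langle v,h_i\rangle|\le\|v\|.$$
It metrizes the weak topology on bounded subsets of that subspace.

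**Lemma 2.2** *Let $\sigma$ satisfy $(A_3)$ and let $y_n\rightharpoonup y$. Then, for each $x\in\mathcal H$,*
$$\sigma(\operatorname{conv}\{x,y,y_n\})\to\sigma([x,y]).$$

*Proof* Put $I=[x,y]$ and $\Delta_n=\operatorname{conv}\{x,y,y_n\}$. The closed convex hull $Q$ of all these sets is bounded and separable. For compact convex $L\subset Q$, let $L^\delta$ be the set of points of $Q$ at $|\cdot|_w$-distance at most $\delta$ from $L$. The sets $L^\delta$ belong to $\mathcal K$ and decrease to $L$ as $\delta\downarrow0$.

By $(A_3)$ there are $\delta_n\in(0,1/n]$ with $\|\sigma(\Delta_n^{\delta_n})-\sigma(\Delta_n)\|\le1/n$. Moreover,
$$I^{\delta_n}\subset\Delta_n^{\delta_n}\subset I^{\delta_n+|y_n-y|_w}.$$
Therefore every subsequence of $\{\Delta_n^{\delta_n}\}$ has a further subsequence which decreases to $I$. A second application of $(A_3)$ finishes the proof. □

For a rule $\sigma$, define the set of *improving directions* at $x$ by
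$$U(x)=\{v\in\mathcal H:\sigma([x,x+v])\ne x\}.$$
Clearly $0\notin U(x)$. By a cone we mean a possibly empty set which is invariant under multiplication by positive numbers.

**Theorem 2.3** *Let $\sigma$ be admissible. Then every $U(x)$ is a convex cone. For every $K\in\mathcal K$, the point $\sigma(K)$ is the unique solution of the problem*
$$\text{Find } x\in K \text{ such that } y-x\notin U(x),\quad\forall y\in K.\tag{2.3}$$

*Proof* Suppose that $\sigma([x,x+v])=x$ and $t>0$. For small $r>0$ we have $[x,x+tv]\cap B(x,r)\subset[x,x+v]$. Conditions $(A_1)$ and $(A_2)$ give $\sigma([x,x+tv])=x$. Thus $U(x)$ is a cone.

By $(A_1)$, the point $z=\sigma(K)$ solves (2.3). If $x$ is any solution, then $\sigma([x,z])$ equals both $x$ and $z$. This proves uniqueness.

For convexity we need the following fact.

*Claim. Let $a=\sigma([a,y])\neq y$, and let $E$ be a two-dimensional affine plane containing $a$ and $y$. Then $a-q\in U(q)$ for all $q\in E$ close to $y$.*

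Otherwise there are $q_n\to y$ in $E$ with $\sigma([a,q_n])=q_n$. By Lemma 2.2,
$$z_n:=\sigma(\operatorname{conv}\{a,y,q_n\})\to a.$$
For large $n$ we therefore have $z_n\notin[y,q_n]$. Also $z_n\notin[a,q_n]$, since otherwise $(A_1)$ would give $z_n=q_n$. Finally $z_n\notin[a,y]$, since otherwise $(A_1)$ would give $z_n=a\in[a,q_n]$.

So the triangle is nondegenerate and $z_n$ lies in its interior relative to $E$. By $(A_1)$ and $(A_2)$, $z_n=\sigma(E)$. The sequence is thus eventually constant, and hence equal to the vertex $a$. This contradiction proves the claim.

Now let $u_1,u_2\in U(x)$ and put $a_i=\sigma([x,x+u_i])$. Then $a_i=\sigma([a_i,x])\ne x$. The vectors $u_1,u_2$ cannot have opposite directions, because the cone property would then give $\sigma([a_1,a_2])=a_1=a_2$. If they have the same direction, then $u_1+u_2\in U(x)$.

Suppose that they are linearly independent and that $u_1+u_2\notin U(x)$. Let $E$ be the plane through $x,a_1,a_2$, and put $y=x+t(u_1+u_2)$. For small $t>0$, the point $y$ lies inside the triangle with vertices $x,a_1,a_2$, and $x=\sigma([x,y])$.

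Apply the claim to the pairs $(a_1,x)$ and $(a_2,x)$, fix $t$ small enough, and then apply it to the pair $(x,y)$. We obtain a closed disc $D\subset E$ centred at $y$, lying in the interior of the triangle, such that
$$x-q,\ a_1-q,\ a_2-q\in U(q),\quad\forall q\in D.$$
These three vectors positively span the directions of $E$, so one of them points from $q$ into $D$. Hence (2.3) has no solution for $K=D$, a contradiction. □

Recall that $K_n\to K$ in the sense of Mosco if every point of $K$ is a strong limit of points $x_n\in K_n$, and every weak limit of points $x_{n_j}\in K_{n_j}$, $n_j\to\infty$, lies in $K$. We call $\sigma$ *continuous* if $K_n\to K$ in $\mathcal K$ implies $\sigma(K_n)\to\sigma(K)$.

For a set-valued operator $G$ on $\mathcal H$, the problem $\mathrm{VI}(K,G)$ is:
$$\text{Find } x\in K \text{ such that, for some } g\in G(x),\quad \langle g,y-x\rangle\ge0,\quad\forall y\in K.$$
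We use the following conditions.

$(G_1)$ $G$ has nonempty values and is bounded on bounded sets.

$(G_2)$ If $x\ne y$, $g\in G(x)$ and $\langle g,y-x\rangle\ge0$, then $\langle h,y-x\rangle>0$ for all $h\in G(y)$.

$(G_3)$ If $y_n\rightharpoonup y$, $g_n\in G(y_n)$ and $\limsup\langle g_n,y_n-y\rangle\le0$, then $y_n\to y$.

$(G_4)$ If $\langle h,v\rangle<0$ for all $h\in G(y)$, then $\limsup\langle g_n,v\rangle<0$ whenever $y_n\to y$ and $g_n\in G(y_n)$.

Condition $(G_2)$ is strict pseudomonotonicity. It implies that $\mathrm{VI}(K,G)$ has at most one solution. Condition $(G_3)$ is Browder's condition $(S)_+$ [6], and $(G_4)$ holds for every continuous single-valued operator.

If $x^*$ solves $\mathrm{VI}(K,G)$, then
$$y_n\to y\in K,\quad g_n\in G(y_n),\quad \limsup\langle g_n,y_n-x^*\rangle\le0\quad\Longrightarrow\quad y=x^*.\tag{2.4}$$
Indeed, if $y\ne x^*$, then $(G_2)$ allows us to use $(G_4)$ with $v=x^*-y$. Together with $(G_1)$, this gives $\liminf\langle g_n,y_n-x^*\rangle>0$.

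**Theorem 2.4** *For a selection rule $\sigma$, the following statements are equivalent.*

(i) *$\sigma$ is continuous and admissible.*

(ii) *There is an operator $G$ satisfying $(G_1)$–$(G_4)$ such that $\sigma(K)$ solves $\mathrm{VI}(K,G)$ for every $K\in\mathcal K$.*

(iii) *$\sigma$ is continuous and satisfies $(A_1)$.*

*Proof* (i)⇒(ii). By continuity, the set $\{(x,v):v\in U(x)\}$ is open. Put $p=\sigma(\mathcal H)$. By $(A_1)$, we have $U(p)=\emptyset$, and $p-x\in U(x)$ for $x\ne p$. Define $G(p)=\{0\}$ and
$$G(x)=\{g:\|g\|=1,\ \langle g,u\rangle<0\ \ \forall u\in U(x)\},\quad x\ne p.$$

Since $U(x)$ is an open convex cone, the separation theorem gives the following: a convex set containing $0$ is disjoint from $U(x)$ if and only if some $g\in G(x)$ is nonnegative on it. Applied to $\{0\}$, this gives $(G_1)$. Applied to $K-x$, it shows that (2.3) is the problem $\mathrm{VI}(K,G)$. Applied to $[0,v]$, it gives
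$$U(x)=\{v:\langle g,v\rangle<0\ \ \forall g\in G(x)\}.$$

Under the premise of $(G_2)$ we have $\sigma([x,y])=x$. Hence $x-y\in U(y)$, which is the conclusion of $(G_2)$.

Under the premise of $(G_4)$ we have $v\in U(y)$. By openness, $B(v,\delta)\subset U(y_n)$ for some $\delta>0$ and all large $n$. Then $\|g_n\|=1$ and $\langle g_n,v+\delta g_n\rangle<0$, so $\langle g_n,v\rangle<-\delta$.

Under the premise of $(G_3)$, put $x_n=y+\langle g_n,y_n-y\rangle_+\,g_n$. Then $x_n\to y$ and $\langle g_n,x_n-y_n\rangle\ge0$, so $\sigma([x_n,y_n])=y_n$. These segments converge to $\{y\}$ in the sense of Mosco. Hence $y_n\to y$.

(ii)⇒(iii). Uniqueness of solutions gives $(A_1)$. Let $K_n\to K$, $x^*=\sigma(K)$ and $B=B(x^*,1)$. Since $K\cap\operatorname{int}B$ is dense in $K\cap B$, the sets $K_n\cap B$ are eventually nonempty and converge to $K\cap B$.

Let $y_n=\sigma(K_n\cap B)$, and let $g_n\in G(y_n)$ be the vector in its variational inequality. Then
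$$\limsup\langle g_n,y_n-w\rangle\le0,\quad\forall w\in K\cap B.$$
Suppose that a subsequence of $\{y_n\}$ converges weakly to $y$. Then $y\in K\cap B$. Taking $w=y$ and using $(G_3)$, the convergence is strong. Taking $w=x^*$ and using (2.4), we get $y=x^*$.

Thus $y_n\to x^*$. For large $n$, the point $y_n$ is interior to $B$, so it solves $\mathrm{VI}(K_n,G)$ and equals $\sigma(K_n)$.

(iii)⇒(i). A decreasing sequence converges in the sense of Mosco to its intersection, so $(A_3)$ holds.

Let $x=\sigma(K\cap B)\in\operatorname{int}B$, and choose $r>0$ with $B(x,r)\subset B$. The path
$$c(t)=\sigma(K\cap B(x,t)),\quad t\in[r,\infty],$$
with $c(\infty)=\sigma(K)$, is continuous. By $(A_1)$, we have $c(r)=x$, and for every $t$ either $c(t)=x$ or $\|c(t)-x\|>r$. By connectedness, $c(\infty)=x$. This is $(A_2)$. □

## 3 Stable Algorithms

An *algorithm* consists of a point $x^0\in\mathcal H$ and arbitrary maps $A_k:\mathcal H^{k+1}\to\mathcal H$. At step $k$ it asks for the value of an unknown mapping at $x^k$, receives an answer $y^k$, and sets
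$$x^{k+1}=A_k(y^0,\dots,y^k).$$
A method with several evaluations per iteration is included by listing all its evaluation points. The resulting sequence is a *run for $T$* if
$$\sum_{k=0}^\infty e_k<\infty,\qquad e_k:=\|y^k-Tx^k\|.$$

The algorithm is *stable on a class* $\mathcal S\subset\mathcal T$ if for each $T\in\mathcal S$ there is a point $\ell(T)\in\mathrm{Fix}(T)$ such that $x^k\to\ell(T)$ along every run for $T$.

**Lemma 3.1** *Let an algorithm be stable on $\mathcal S$.*

(i) *If $T,T'\in\mathcal S$ agree on a neighbourhood of $\ell(T)$, then $\ell(T')=\ell(T)$.*

(ii) *Let $T_1\in\mathcal S$. Suppose that a recursive construction produces, for any choice of $\tau_n>0$, a mapping $T_{n+1}\in\mathcal S$ with $\sup_x\|T_{n+1}x-T_nx\|\le2\tau_n$. Then the numbers $\tau_n\in(0,2^{-n}]$ can be chosen so that $\ell(T_n)\to\ell(T_\infty)$, provided that $T_\infty=\lim_nT_n$ belongs to $\mathcal S$.*

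*Proof* (i) The exact run for $T$ contains only finitely many answers which are wrong for $T'$. It is therefore a run for $T'$.

(ii) Put $k_0=0$. Starting at step $k_{n-1}$, answer with the exact values of $T_n$. If this were continued forever, it would be a run for $T_n$. Hence there is $k_n>k_{n-1}$ with $\|x^{k_n}-\ell(T_n)\|\le1/n$. Take $\tau_n=2^{-n}/k_n$ and switch to $T_{n+1}$ at step $k_n$.

We have $\sup_x\|T_\infty x-T_nx\|\le2^{2-n}/k_n$, and $T_n$ is used at most $k_n$ times. The whole sequence is thus a run for $T_\infty$, and $x^{k_n}\to\ell(T_\infty)$. □

**Theorem 3.2** *Let $\mathcal S=\mathcal T_0$ or $\mathcal S=\mathcal T$, and let an algorithm be stable on $\mathcal S$. Then there is an admissible selection rule $\sigma$ such that*
$$\ell(T)=\sigma(\mathrm{Fix}(T)),\quad\forall T\in\mathcal S.$$

*Proof* Define $\sigma(K)=\ell(P_{d_K})$.

*Step 1. The formula holds on $\mathcal T_0$.* Let $\phi\in\Psi$ have zero set $K$, and let $\psi\in\Psi$ vanish on $K$. For $\tau>0$ put
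$$\phi_\tau(x)=\inf_y\{\phi(y)+\tau\|x-y\|\},\qquad \psi'=(\psi-\tau^2)_++\phi_\tau.\tag{3.1}$$
The function $\phi_\tau$ is convex and nonnegative, and it is the largest $\tau$-Lipschitz minorant of $\phi$. Thus $\psi'\in\Psi$ vanishes on $K$. By (2.2),
$$\sup_x\|P_{\psi'}x-P_\psi x\|\le2\tau.$$

Let $x$ be close to a given point of $K$ and put $q=P_\phi x$. Then $\|x-q\|\le\tau$ and $\psi(q)\le\tau^2$. The affine function $\phi(q)+\langle x-q,\cdot-q\rangle$ is a $\tau$-Lipschitz minorant of $\phi$, so it supports $\phi_\tau$ at $q$. Also, $q$ minimizes $(\psi-\tau^2)_+$. Consequently $x-q\in\partial\psi'(q)$, that is, $P_{\psi'}x=P_\phi x$. By Lemma 3.1(i),
$$\ell(P_{\psi'})=\ell(P_\phi).$$

Start from $\psi_1=d_K$ and apply (3.1) repeatedly, inserting $\phi$ and $d_K$ alternately, with $\tau_n$ from Lemma 3.1(ii). The functions $\psi_n$ have bounded Lipschitz constants and satisfy $|\psi_{n+1}-\psi_n|\le\tau_n^2+\tau_nd_K$. They therefore converge uniformly on bounded sets to some $\psi_\infty\in\Psi$. By (2.2), $P_{\psi_n}\to P_{\psi_\infty}$ pointwise.

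Hence $\ell(P_{\psi_n})$ converges. It alternates between $\sigma(K)$ and $\ell(P_\phi)$, so these points are equal.

*Step 2. The formula holds on $\mathcal T$ if $\mathcal S=\mathcal T$.* Let $T\in\mathcal T$, $K=\mathrm{Fix}(T)$ and $T'=P_{d_K}$. Any mapping whose value at each $x$ is either $Tx$ or $T'x$ belongs to $\mathcal T$ and has fixed point set $K$. Moreover, $\|Tx-T'x\|\le2d_K(x)$.

Start from $T_1=T$. Obtain $T_{n+1}$ by replacing $T_n$ on $\{d_K\le\tau_n\}$ with $T'$ and $T$ alternately. The limit mapping is again of the above form. By Lemma 3.1(i), $\ell(T_n)$ alternates between $\ell(T)$ and $\sigma(K)$. By Lemma 3.1(ii), these points coincide.

*Step 3. Condition $(A_1)$.* Let $x=\sigma(K)\in L\subset K$, and consider the exact run for $P_{d_K}$. Then $y^k\to x$, so the number $N_j$ of indices $k$ with $d_L(y^k)>1/j$ is finite. Put
$$\phi=d_K+\sum_{j\ge1}\varepsilon_j\,(d_L-1/j)_+,\qquad \varepsilon_j=\frac{2^{-j}}{1+N_j}.$$
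This function belongs to $\Psi$ and has zero set $L$.

Apply (2.2) with $\psi=d_K$ at $x^k$. The $j$th summand contributes a nonpositive amount if $d_L(y^k)\le1/j$, and at most $\varepsilon_j\|y^k-P_\phi x^k\|$ otherwise. Therefore
$$\sum_k\|y^k-P_\phi x^k\|\le\sum_j\varepsilon_jN_j<\infty.$$
The same sequence is thus a run for $P_\phi$. By Step 1, $\sigma(L)=x$.

*Step 4. Condition $(A_2)$.* Let $x=\sigma(K\cap B)\in\operatorname{int}B$. On a neighbourhood of $x$,
$$P_{d_{K\cap B}}=\Pi_{K\cap B}=\Pi_K=P_{d_K}.$$
Lemma 3.1(i) gives $\sigma(K)=x$.

*Step 5. Condition $(A_3)$.* Put $\psi_1=d_{K_1}$ and $\psi_{n+1}=\psi_n+\tau_nd_{K_{n+1}}$. The zero set of $\psi_n$ is $K_n$. Since $d_{K_n}\le d_K$, the limit function belongs to $\Psi$, and its zero set is $K$. Now (2.2), Lemma 3.1(ii) and Step 1 give $\sigma(K_n)\to\sigma(K)$. □

We next show that stability imposes no further restriction. The following algorithm applies $\sigma$ only to explicit sets, each of which is the intersection of a ball with finitely many half-spaces.

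---

**Algorithm 1** Selection Algorithm.

Set $n=1$, $z_1=0$, $r_1=1$ and $R=1$.

*Step 1.* Put $B_n=B(z_n,r_n)$ and $Q=B_n$.

*Step 2.* If $Q=\emptyset$, declare stage $n$ a failure and go to Step 4. Otherwise put $q=\sigma(Q)$, ask $n^3$ times for $Tq$, and let $t$ be the mean of the answers.

*Step 3.* If $\|t-q\|>1/n$, replace $Q$ by its intersection with the half-space
$$\Big\{w:\langle t-q,w-q\rangle\ge\tfrac14\|t-q\|^2\Big\}\tag{3.2}$$
and return to Step 2. Otherwise put $q_n=q$. Declare the stage a success if $q_n\in\operatorname{int}B_n$, and a failure if not.

*Step 4.* Put $(z_{n+1},r_{n+1})=(q_n,1/n)$ after a success, and $(z_{n+1},r_{n+1})=(z_n,2r_n)$ after a failure. If $\|z_{n+1}\|+r_{n+1}>R$, reset this pair to $(0,1)$ and increase $R$ by one. Increase $n$ by one and go to Step 1.

---

**Theorem 3.3** *If $\sigma$ is admissible, then Algorithm 1 is stable on $\mathcal T$, and its limit is $\sigma(\mathrm{Fix}(T))$.*

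*Proof* Every stage ends, whatever the answers are. Otherwise its sets $Q$ would form a decreasing sequence of bounded members of $\mathcal K$. Their intersection would be nonempty by weak compactness, and the points $q$ would converge by $(A_3)$. But (3.2) keeps consecutive points at distance at least $1/(4n)$.

Fix a run for $T\in\mathcal T$. Put $x^*=\sigma(\mathrm{Fix}(T))$ and $\bar e=\sum_ke_k$. Consider any infinite set of stages whose balls lie in a common bounded set. We claim that, along this set,
$$q_n\to x^*\ \text{ on successes},\qquad r_n\le\|z_n-x^*\|+o(1)\ \text{ on failures}.\tag{3.3}$$

In stage $n$ we have $\|t-Tq\|\le\bar e/n^3$. For a fixed $w\in\mathrm{Fix}(T)$ this gives $\|t-w\|\le\|q-w\|+\bar e/n^3$. Squaring yields
$$\langle t-q,w-q\rangle\ge\tfrac12\|t-q\|^2-O(n^{-3}),$$
uniformly over the points $q$ of the stage. A half-space is added only when $\|t-q\|^2>n^{-2}$. Hence, for large $n$, the point $w$ belongs to the intersection $D_n$ of all half-spaces of stage $n$. Here $D_n=\mathcal H$ if there are none.

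If a late stage ends with $Q=\emptyset$, it follows that $x^*\notin B_n$, in agreement with (3.3). For the other stages,
$$q_n=\sigma(D_n\cap B_n),\qquad q_n-Tq_n\to0.$$
It suffices to prove (3.3) along subsequences with $q_n\rightharpoonup y$. By demiclosedness, $y\in\mathrm{Fix}(T)$. Thus $\Delta_n=\operatorname{conv}\{x^*,y,q_n\}\subset D_n$ for large $n$. Condition $(A_1)$ and Lemma 2.2 give
$$q_n=\sigma(\Delta_n\cap B_n),\qquad a_n:=\sigma(\Delta_n)\to\sigma([x^*,y])=x^*.$$
On a success, $(A_2)$ gives $q_n=a_n$. On a failure, either $a_n\notin B_n$, or $(A_1)$ gives $a_n=q_n\in\partial B_n$. In both cases $r_n\le\|a_n-z_n\|$. This proves (3.3).

Suppose that there are infinitely many resets, so that $R\to\infty$. Put $\beta=\|x^*\|+1$ and consider the stages satisfying
$$\|z_n-x^*\|\le\beta,\qquad r_n\le2\beta+2.\tag{3.4}$$
They include every stage that follows a reset. By (3.3), a sufficiently late stage of this kind has $\|q_n-x^*\|\le1$ if it succeeds, and $r_n\le\beta+1$ if it fails. So the pair computed in Step 4 again satisfies (3.4). Once $R\ge4\beta+2$, such a pair causes no reset. By induction the resets stop, a contradiction.

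Hence there are finitely many resets, all balls lie in a bounded set, and (3.3) holds for the whole sequence of stages. There are infinitely many successes, since otherwise the radii would be unbounded. Therefore $z_n\to x^*$, and for large $n$,
$$r_{n+1}\le\max\{1/n,\ 2\|z_n-x^*\|+o(1)\}\to0.$$
All evaluation points of stage $n$ lie in $B_n$, so they converge to $x^*$. □

The solution mappings of equilibrium problems form a class between $\mathcal T_0$ and $\mathcal T$. Theorems 3.2 and 3.3 therefore give the following characterization.

**Corollary 3.4** *A selection rule $\sigma$ is admissible if and only if there is an algorithm such that, under $(R_1)$–$(R_3)$, every run for the mapping (2.1) converges strongly to $\sigma(\mathrm{Sol}(C,f))$.*

For continuous rules, a much simpler and classical iteration is enough.

---

**Algorithm 2** Projected Hybrid Steepest Descent Algorithm.

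Choose $x^0\in\mathcal H$, $R>0$ and positive numbers $\alpha_k\to0$ with $\sum_k\alpha_k=\infty$. Set $k=0$.

*Step 1.* Obtain an approximation $y^k$ of $Tx^k$, and take $g^k\in G(y^k)$.

*Step 2.* Put $x^{k+1}=\Pi_{B(0,R)}(y^k-\alpha_kg^k)$. Increase $k$ by one and go to Step 1.

---

The usual convergence proofs use strong monotonicity to bound $\langle g^k,y^k-x^*\rangle$ from below. Conditions $(G_1)$–$(G_4)$ contain no such estimate, so we first prove a compactness property of the iterates.

**Theorem 3.5** *Let $T\in\mathcal T$ and let $G$ satisfy $(G_1)$–$(G_4)$. Suppose that $x^*$ solves $\mathrm{VI}(\mathrm{Fix}(T),G)$ and $\|x^*\|\le R$. Then every run of Algorithm 2 for $T$ converges strongly to $x^*$.*

*Proof* Put $K=\mathrm{Fix}(T)\cap B(0,R)$. The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, so $\|g^k\|\le\Gamma$ for some $\Gamma\ge1$. There is $c>0$ such that, for all $z\in K$,
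$$\|x^{k+1}-z\|\le\|x^k-z\|+\Gamma\alpha_k+e_k,\tag{3.5}$$
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\alpha_k\Theta_k(z)+ce_k,\tag{3.6}$$
where
$$\Theta_k(z)=\frac{\eta}{\alpha_k}\|x^k-Tx^k\|^2+2\langle g^k,y^k-z\rangle-\Gamma^2\alpha_k.$$

Let $J=\{k:\|x^k-Tx^k\|^2\le\sqrt{\alpha_k}\}$. Along $J$ we have $y^k-x^k\to0$, and all weak cluster points of $x^k$ lie in $K$. Outside $J$ we have $\Theta_k(z)\to\infty$ as $k\to\infty$.

Put $t_k=\sum_{i<k}\alpha_i$. Summing (3.6) over a block of consecutive indices outside $J$ shows that the sum of $\alpha_k$ over the block tends to zero as its first index tends to infinity. Hence $J$ is infinite, and the gaps between consecutive numbers $t_k$, $k\in J$, tend to zero.

*Step 1. The sequence $\{x^k\}_{k\in J}$ is relatively compact.* We work in the closed span of the iterates and use the following identity:
$$x^{n_j}\rightharpoonup u,\quad \|x^{n_j}-u\|\to m\quad\Longrightarrow\quad\|x^{n_j}-z\|^2\to m^2+\|u-z\|^2,\quad\forall z.\tag{3.7}$$
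Let $M$ be the supremum of the numbers $m$ that occur in (3.7) with $n_j\in J$ and $n_j\to\infty$. We must show that $M=0$.

The supremum is attained. Indeed, take such pairs $(u_j,m_j)$ with $m_j\to M$ and $u_j\rightharpoonup y$. By (3.7), there are $k_j\in J$, $k_j\ge j$, with
$$|x^{k_j}-u_j|_w\le1/j,\qquad\|x^{k_j}-y\|\ge m_j-1/j.$$
Then $x^{k_j}\rightharpoonup y$ and $\|x^{k_j}-y\|\to M$.

Assume that $M>0$. By $(G_3)$ there is $\delta>0$ such that, for all large $k\in J$,
$$|x^k-y|_w\le\delta,\quad\|x^k-y\|\ge M/2\quad\Longrightarrow\quad\langle g^k,y^k-y\rangle\ge\delta.\tag{3.8}$$
Fix $s>0$ so small that
$$\Gamma s<M/2,\qquad \rho:=\sqrt{2M\Gamma s+\Gamma^2s^2}\le\frac{\delta}{4\Gamma}.$$
Choose $l_j\in J$, $l_j\le k_j$, with $t_{k_j}-t_{l_j}\to s$. Then $l_j\to\infty$.

Consider, along any subsequence, indices $n_j\in J\cap[l_j,k_j]$ with $x^{n_j}\rightharpoonup u$ and $\|x^{n_j}-u\|\to m$. Then $u\in K$ and $m\le M$. Summing (3.5) from $n_j$ to $k_j-1$ with $z=u$, and using (3.7), we get
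$$\sqrt{M^2+\|y-u\|^2}\le m+\Gamma s.$$
Consequently
$$\|y-u\|\le\rho<\delta,\qquad \lim_j\|x^{n_j}-y\|\ge m>M/2.\tag{3.9}$$
It follows that, for large $j$, every $k\in J\cap[l_j,k_j]$ satisfies the premise of (3.8). Otherwise a subsequence of violating indices would contradict (3.9).

Now pass to a subsequence with $x^{l_j}\rightharpoonup u$ and $\|x^{l_j}-u\|\to m\le M$. By (3.8) and (3.9), for large $j$,
$$\Theta_k(u)\ge2(\delta-\Gamma\rho)-\Gamma^2\alpha_k\ge\delta,\quad\forall k\in J\cap[l_j,k_j].$$
The bound $\Theta_k(u)\ge\delta$ also holds for all large $k\notin J$. Summing (3.6) from $l_j$ to $k_j-1$ gives, in the limit,
$$M^2+\|y-u\|^2\le m^2-\delta s<M^2.$$
This contradiction proves that $M=0$.

*Step 2. Convergence.* Let $\varepsilon>0$. There is $\delta>0$ such that $\Theta_k(x^*)\ge\delta$ for all large $k$ with $\|x^k-x^*\|\ge\varepsilon$. Otherwise, by Step 1, a subsequence with indices in $J$ would converge strongly to some $y\in K\setminus\{x^*\}$ and satisfy $\limsup\langle g^k,y^k-x^*\rangle\le0$. This contradicts (2.4).

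Since $\sum_k\alpha_k=\infty$, inequality (3.6) shows that $\|x^l-x^*\|<\varepsilon$ for infinitely many $l$. For large $k$, let $l\le k$ be the last such index. By (3.5) and (3.6),
$$\|x^k-x^*\|^2\le(\varepsilon+\Gamma\alpha_l+e_l)^2+c\sum_{i>l}e_i.$$
As $k\to\infty$, also $l\to\infty$. Hence $\limsup_k\|x^k-x^*\|\le\varepsilon$. □

Theorems 3.2, 2.4 and 3.5 together give the converse announced in the introduction.

**Corollary 3.6** *Let an algorithm be stable on $\mathcal T$, and suppose that its selection rule is continuous. Then there is an operator $G$ satisfying $(G_1)$–$(G_4)$, independent of the problem, with the following property. Under $(R_1)$–$(R_3)$, the limit of the algorithm for the mapping (2.1) is the unique solution of $\mathrm{VI}(\mathrm{Sol}(C,f),G)$. Algorithm 2 converges strongly to the same point whenever that point lies in $B(0,R)$.*

**Remark 3.7** (i) Stability is an actual restriction. For example, the shrinking projection method [18] never discards a wrong half-space, and Theorem 3.2 does not apply to it.

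(ii) Algorithm 1 serves to prove that admissibility is sufficient. We make no claim about its efficiency.

## 4 Examples

**Example 4.1** (Strongly monotone selection) Let $G$ be single-valued, strongly monotone and Lipschitz continuous. Then $(G_1)$–$(G_4)$ hold, and every problem $\mathrm{VI}(K,G)$ is solvable.

Omit the projection in Algorithm 2. For some $\kappa>0$ and all large $k$, the mapping $\mathrm{Id}-\alpha_kG$ has Lipschitz constant at most $1-\kappa\alpha_k$. Thus
$$\|x^{k+1}-x^*\|\le(1-\kappa\alpha_k)\|x^k-x^*\|+\alpha_k\|G(x^*)\|+e_k.$$
Every run is therefore bounded, and Theorem 3.5 applies with a sufficiently large $R$. So the unprojected method is stable on $\mathcal T$. Step 3 of the algorithm in [1], with $g=0$ and constant parameters in the solution mapping, is this method applied to a relaxation of (2.1).

**Example 4.2** (Anchors and centres) By $(A_1)$, every algorithm stable on $\mathcal T$ has an anchor $p=\sigma(\mathcal H)$, which it selects whenever $p$ is a solution.

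A rule that chooses the midpoint of every segment violates $(A_1)$. Hence no algorithm stable on $\mathcal T_0$ selects the Chebyshev centre of every bounded solution set, unless $\mathcal H=\{0\}$. In finite dimensions the same holds for the centroid and the Steiner point.

**Example 4.3** (Two successive criteria) Let $\mathcal H=\mathbb R^2$ and let $\varphi:\mathbb R^2\to\mathbb R$ be convex and coercive. Define $\sigma(K)$ as the point of least Euclidean norm in $\arg\min_K\varphi$. Conditions $(A_1)$ and $(A_2)$ hold by convexity, so admissibility depends only on $(A_3)$.

(a) Take $\varphi(x)=\|x-a\|+\|x+a\|$ with $a=(1,0)$, and put $I=[-a,a]$. Let $K_n$ decrease to $K$. If $K$ meets $I$, then
$$\sigma(K_n)=\Pi_{K_n\cap I}(0)\to\Pi_{K\cap I}(0)=\sigma(K).$$
Otherwise $\varphi$ has a unique minimizer on $K$, because its level curves outside $I$ are ellipses. Every cluster point of the bounded sequence $\sigma(K_n)$ equals this minimizer.

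So $\sigma$ is admissible, and Algorithm 1 computes it. It is not continuous, since $\sigma([a,(0,1/n)])=a$ and $\sigma([a,0])=0$. By Theorem 2.4, continuity cannot be dropped from Corollary 3.6.

(b) Take $\varphi(x)=\max\{|x_1|,|x_2|\}$ and $K=\{1\}\times[0,1]$. The triangles
$$K_n=\operatorname{conv}\big(K\cup\{(1-1/n,\,1/2)\}\big),\quad n\ge2,$$
decrease to $K$. We have $\sigma(K_n)\to(1,1/2)$, whereas $\sigma(K)=(1,0)$. No algorithm stable on $\mathcal T_0$ computes this rule.

**Conclusions** Under $(R_1)$–$(R_3)$, the selection rules that a deterministic algorithm can compute stably from the solution mapping are exactly those satisfying $(A_1)$–$(A_3)$. Each of them solves a variational inequality with respect to convex cones. The continuous ones are the solution maps of variational inequalities satisfying $(G_1)$–$(G_4)$, and the projected hybrid steepest descent method computes them once a bound on the selected point is available.
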